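# The price of unconstrained training in diffusion models, from collapse to rebound

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-neuron denoiser can learn a direction hidden in the fourth cumulant of $d$-dimensional data from about $d^3$ samples if SGD is projected on the unit sphere. Without the projection the weight shrinks, and it has been argued that zero then attracts the dynamics even for the denoiser that can represent the score exactly. We ask how long this collapse lasts, and show that it is temporary: the weight turns while it shrinks, and eventually grows back. For the optimal denoiser, at every diffusion time and signal strength, the sample complexity under the best prescribed learning-rate schedule is $\exp((1+o(1))\sqrt{3d})$, and it is attained by warm restarts. For non-increasing schedules the threshold is exponential in $d$. Letting the schedule depend on the trajectory, and even on the hidden direction, gains exactly a factor two in the exponent $\sqrt{3d}$. For general odd activations, these thresholds are governed by one number, the *rebound ratio*. Finally, an activation with zero slope at the origin restores cubic sample complexity without any projection.

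## 1 Introduction

Diffusion models learn pair-wise statistics before higher-order ones. Bardone, Merger and Goldt [1] explained this ordering with a single-neuron denoiser trained on the mixed cumulant model [2]. Building on [3], they showed that spherical SGD needs about $d^{k^*-1}$ samples, where the diffusion information exponent $k^*$ equals four for a cumulant spike. They also found that the weight contracts once the spherical constraint is removed, and concluded that $w=0$ attracts the dynamics even when the activation is matched to the true score.

How many samples is the spherical constraint worth? The results we know of do not address this question. Wang [4] compares spherical SGD, kernels and spectral learners on such data, and reaches $O(d^2\log d)$ samples with a two-stage method. Unprojected SGD has been analysed for supervised single-index models [5, 6], with polynomial bounds governed by the information exponent. Exponential escape times from saddles [7], and exponential gains from learning-rate decay [8], are known for specially constructed objectives. Here we determine the cost for the model and algorithm of [1], optimised over learning-rate schedules.

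Our **main theoretical results** are the following.

1. We prove matching upper and lower bounds on the logarithm of the sample complexity of unconstrained SGD, for prescribed, adaptive and non-increasing schedules. The first two include the sharp constant (Section 4.1).
2. We show that the optimal denoiser does escape the trivial solution, at a cost of $\exp((1+o(1))\sqrt{3d})$ samples (Section 4.2).
3. We show that activations with rebound ratio below one stay trapped, while activations with zero slope at the origin learn at cubic cost (Section 4.3).

The invariant behind these results, the **rebound ratio $\rho$**, depends on the Taylor coefficients of the activation at zero, whereas $k^*$ depends on Hermite coefficients.

We use several ideas from elsewhere. The drift–martingale decomposition and its second-order correction come from [3, 9], and exponential drift bounds from [10]. A balance between norm decay and noise-driven growth appears in the study of normalised networks [11]. Warm restarts were proposed in [12], and restarting a randomised algorithm to exploit lucky runs is classical [13].

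## 2 Collapse and rebound in a denoising diffusion model

This section is a heuristic guide, and the proofs do not rely on it. Let $q=\|w\|^2$ and let $\alpha$ be the cosine between the weight $w$ and the spike. Near the origin, the population loss is approximately proportional to
$$q^2(1-\rho\alpha^4).$$
The first term is the cost of perturbing a covariance that the skip connection already fits. The second is the reward for fitting the fourth cumulant. Both are quartic in $w$, so shrinking favours neither. If $\rho>1$, the origin is a degenerate saddle.

While $\alpha$ is small, gradient flow approximately conserves $\log q-1/(\rho\alpha^2)$. A weight with initial cosine $z$ therefore shrinks to $q\approx e^{-1/(\rho z^2)}$ before it rebounds. The mean gradient has size $q^{3/2}$ and its noise has size $q^{1/2}$ per coordinate, so passing this bottleneck takes about $q^{-2}$ samples. A typical start has $z^2\approx1/d$, which gives a cost exponential in $d$.

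Noise also offers a way out. A period of large steps inflates a collapsed weight and randomises its direction, producing a cosine $z$ with probability about $e^{-dz^2/2}$. Alternating large and small steps then costs
$$\exp\Big(\frac{dz^2}{2}+\frac{2}{\rho z^2}\Big)$$
samples. The minimum over $z$ is $\exp(2\sqrt{d/\rho})$. We will prove that this is achievable and that no prescribed schedule does better.

## 3 Setup for our theoretical analysis

### 3.1 Input distribution and denoising diffusion

As in [1, §4.3], the data have a single cumulant spike $v\in\mathbb S^{d-1}$ of strength $\beta_v\in(0,1]$. Fix a diffusion time $t>0$ and put $m=\sqrt{\beta_v}\,e^{-t}\in(0,1)$. A noised input is
$$x=\xi v+x_\perp,\qquad \xi=m\nu+\sqrt{1-m^2}\,Z,$$
where $\nu$ is a uniform sign, $Z\sim\mathcal N(0,1)$ and $x_\perp\sim\mathcal N(0,\mathrm{Id}-vv^\top)$ are independent. The variable $\xi$ has unit variance and fourth cumulant $-2m^4$. The score of $x$ is $-x-\sigma^*(v\cdot x)v$, where
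$$\sigma^*(y)=k\,(my-\tanh ky),\qquad k=\frac{m}{1-m^2}.\tag{1}$$

### 3.2 Denoiser and learning algorithm

The denoiser is $S^w(x)=-x-\sigma(w\cdot x)w$. We write $r=\|w\|$, $q=r^2$, $\hat w=w/r$ and $\alpha=v\cdot\hat w$. With $y=w\cdot x$, the sample-wise loss after Stein's lemma is
$$\mathscr L(w,x)=y\sigma(y)+q\big(\tfrac12\sigma(y)^2-\sigma'(y)\big).$$
Its gradient is that of [1, App. B.7]:
$$-\nabla\mathscr L=\tilde F\,x+G\,w,\qquad \tilde F(y,r)=q(\sigma''-\sigma\sigma')-\sigma-y\sigma',\qquad G=2\sigma'-\sigma^2 .$$
Integration by parts gives the population loss
$$\mathcal L(w)=\mathbb E\,\mathscr L(w,x)=\tfrac12\mathbb E\|\sigma(y)w-\sigma^*(\xi)v\|^2-\tfrac12\mathbb E\,\sigma^*(\xi)^2.\tag{2}$$
Thus $\mathcal L(w)<0$ exactly when $S^w$ beats the Gaussian denoiser $S^0$.

We run unconstrained SGD on fresh samples:
$$w_0\sim\mathrm{Unif}(\mathbb S^{d-1}),\qquad w_{\tau+1}=w_\tau-\eta_\tau\nabla\mathscr L(w_\tau,x_\tau),\qquad 0<\eta_\tau\le c_0/d.$$
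Here $c_0>0$ is a small constant depending only on $\sigma$ and $m$. The order $1/d$ is the critical step-size scale of online SGD [9].

A schedule is *prescribed* if it is a deterministic sequence. It is *adaptive* if $\eta_\tau$ is any function of $v,w_0,x_0,\dots,x_{\tau-1}$. We say that SGD *learns with $n=n(d)$ samples* if $\mathbb P(\mathcal L(w_n)\le-\delta)\to1$ for some $\delta>0$ independent of $d$. By Lemma A.1, this implies weak recovery: $\|w_n\|$ is bounded and $|v\cdot w_n|$ is bounded away from zero.

## 4 Theoretical analysis of unconstrained score denoising

### 4.1 The rebound ratio determines the sample complexity

**Assumption 4.1 (Essential).** The slope $a=\sigma'(0)$ is non-zero.

**Assumption 4.2 (Technical).** The activation is odd and smooth, and each of its derivatives of order at least one is bounded. For no $r>0$ does $\tilde F(\cdot,r)$ vanish identically.

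Assumption 4.2 holds throughout. Assumption 4.1 holds everywhere except in Proposition 4.7. We define the **rebound ratio** by
$$\rho=\frac{b_0}{2a^2},\qquad b_0=\frac43m^4\sigma'''(0).$$
Taylor expansion, with $\mathbb Ey^2=q$ and $\mathbb Ey^4=q^2(3-2m^4\alpha^4)$, gives
$$\mathcal L(w)=\tfrac14q^2\,(2a^2-b_0\alpha^4)+O(q^3).\tag{3}$$

**Proposition 4.3 (Positive result).** *Let $\rho>1$ and $\varepsilon>0$. SGD learns with $n$ samples*

- *(a) under a prescribed schedule independent of $v$, for $n=\lceil\exp((2+\varepsilon)\sqrt{d/\rho})\rceil$;*
- *(b) under an adaptive schedule, for $n=\lceil\exp((1+\varepsilon)\sqrt{d/\rho})\rceil$;*
- *(c) under a suitable constant step size, whenever $d\ll\log n\le d^2$.*

**Proposition 4.4 (Negative result).** *Let $\rho>0$ and $\varepsilon>0$. We have $\max_{\tau\le n}|\alpha_\tau|\to0$ in probability, so that SGD does not learn,*

- *(a) under every prescribed schedule, if $n\le\exp((2-\varepsilon)\sqrt{d/\rho})$;*
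- *(b) under every adaptive schedule, if $n\le\exp((1-\varepsilon)\sqrt{d/\rho})$;*
- *(c) under every non-increasing prescribed schedule, if $\log n=o(d)$.*

The proofs are in Appendices A.5 and A.6. The schedule in Proposition 4.3(a) alternates between two step sizes. It never has to detect success, because steps that randomise a collapsed weight are too small to dislodge one that has rebounded. The negative result concerns the cosine $\alpha$, so normalising the weight after training would not help.

### 4.2 The case of the optimal denoiser

From (1), $(\sigma^*)'(0)=-k^2m^2$ and $(\sigma^*)'''(0)=2k^4$. All parameters cancel, and $\rho=4/3$. Assumption 4.2 holds because $\tilde F(y,r)\to-\infty$ as $y\to\infty$.

**Corollary 4.5.** *For $\sigma=\sigma^*$, every $t>0$ and every $\beta_v\in(0,1]$, the thresholds for learning are:*

| Schedule | Threshold for $\log n$ |
|---|---|
| best prescribed | $(1+o(1))\sqrt{3d}$ |
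| best adaptive | $(1+o(1))\sqrt{3d}/2$ |
| best constant, or non-increasing and prescribed | order $d$ |

This revises the conclusion of [1, §4.4]. That conclusion rests on [1, Prop. 4.7], which assumes that a contraction coefficient satisfies $\Lambda(r)\le-k_0<0$ for all small $r$. For a single cumulant spike, Lemma A.1 gives
$$\Lambda(r)=-\tfrac12\,\mathbb E[(1+Z^2)\sigma(rZ)^2].$$
This is negative for $r>0$, but it vanishes at $r=0$ when $\sigma$ is odd. The uniform bound therefore fails, and the contraction fades at the same rate as the signal.

### 4.3 The role of the activation

The condition $\rho>1$ in Proposition 4.3 cannot be lowered.

**Proposition 4.6.** *Let $\rho<1$. Consider any adaptive schedule with $\eta_\tau\le\bar\eta=o(1/d)$, and let $\log n=o(1/\bar\eta)$. Then $\max_{\tau\le n}|v\cdot w_\tau|\to0$ in probability.*

For example, $\sigma(y)=-\tanh(sy)/s$ has $\rho=\frac43m^4s^2$. Rescaling the activation, as suggested in [1], can thus produce a rebound and lower the exponent. By Proposition 4.4, no fixed $s$ makes the cost polynomial. Removing the slope does.

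**Proposition 4.7.** *Let $\sigma'(0)=0$ and $\sigma'''(0)>0$, as for $\sigma(y)=y-\tanh y$. Let $\omega\to\infty$ arbitrarily slowly, with $\omega\le\log d$. Unconstrained SGD with constant step $\omega^{-3}d^{-3/2}$ learns with $\lceil\omega^5d^3\rceil$ samples.*

Both propositions are proved in Appendix A.7.

## 5 Concluding perspectives

The collapse of the optimal denoiser is a long transient. Its length is set by a trade-off between drawing a lucky direction and passing a bottleneck of small norm. The obstruction comes from the linear part of the activation, which disturbs pair-wise statistics that are already fitted.

Our analysis covers one neuron, one diffusion time, steps up to $c_0/d$, and the Stein form of the loss. It leaves open the boundary case $\rho=1$, preconditioned optimisers and wide networks. The $o(1)$ terms hide at least polynomial factors, so the thresholds are not numerical predictions in small dimension.

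## References

[1] L. Bardone, C. Merger, S. Goldt. A theory of learning data statistics in diffusion models, from easy to hard. ICML 2026, arXiv:2603.12901.

[2] L. Bardone, S. Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. ICML 2024.

[3] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR 22, 2021.

[4] R. Wang. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043.

[5] G. Braun, M. Ha Quang, M. Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. arXiv:2503.23642.

[6] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

[7] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS 2017.

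[8] G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.

[9] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS 2022.

[10] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 1982.

[11] Z. Li, K. Lyu, S. Arora. Reconciling modern deep learning with traditional optimization analyses: the intrinsic learning rate. NeurIPS 2020.

[12] I. Loshchilov, F. Hutter. SGDR: stochastic gradient descent with warm restarts. ICLR 2017.

[13] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Inf. Process. Lett. 47, 1993.

## A Details on the analysis and proofs

### A.1 Notation

Positive constants $c,C$ may depend on $\sigma$, $m$ and other fixed parameters, but not on $d$, $n$ or the schedule. We take $d$ large, and "w.h.p." means with probability tending to one. The expectation $\mathbb E_\tau$ is over $x_\tau$ given the past. For a sequence $X$ we write $X[i,\tau)=\sum_{i\le l<\tau}X_l$. We call $h_\tau=d\eta_\tau^2$ the *heat* of a step, and $\Sigma_\tau=\sum_{l<\tau}\eta_lq_l$ the *intrinsic time*. Sections A.2 and A.3 do not use Assumption 4.1.

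### A.2 The population loss

**Lemma A.1.** *There are smooth functions $\lambda,b$ of $(r,\alpha)$ such that*
$$-\nabla\mathcal L=-r^3\lambda\,\hat w+r^3\alpha^3b\,(v-\alpha\hat w).\tag{4}$$
*For bounded $r$, they satisfy $b=b_0+O(q)$ and $\lambda=\lambda(r,0)-\alpha^4(b_0+O(q))$, where*
$$\lambda(r,0)=\frac1{2q}\mathbb E[(1+Z^2)\sigma(rZ)^2]=2a^2+O(q).$$
*Moreover $\mathcal L\ge-C\alpha^2$, and $\mathcal L\to\infty$ as $r\to\infty$, uniformly in $\alpha$.*

*Proof.* The projection $\hat w\cdot x$ has the law of $\alpha m\nu+\sqrt{1-\alpha^2m^2}Z$. Call its density $p_\alpha$. It follows that $\mathcal L(r,\alpha)$ is smooth, independent of $d$, and even in each variable. The $\alpha^2$ coefficient of $\int g\,p_\alpha$ is $\frac{m^2}2\mathbb E[g''(Z)-Zg'(Z)]=0$, so $\partial_\alpha\mathcal L$ vanishes to third order at $\alpha=0$. Together with (3), this shows that
$$\lambda=r^{-3}\partial_r\mathcal L,\qquad b=-r^{-4}\alpha^{-3}\partial_\alpha\mathcal L$$
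are smooth and even, with $b(0,\alpha)=b_0$. This gives (4), and
$$\lambda(r,\alpha)-\lambda(r,0)=-\int_0^\alpha u^3(4b+r\partial_rb)(r,u)\,du .$$
The formula for $\lambda(r,0)$ follows by differentiating $\mathcal L(r,0)=\frac r2\int\sigma(y)^2p_0(y/r)\,dy$.

Finally, put $A^2=q\,\mathbb E\sigma(w\cdot x)^2$. By (2) and Cauchy–Schwarz, $\mathcal L\ge\frac12A^2-C|\alpha|A$. Also $A^2=r\int\sigma(y)^2p_\alpha(y/r)\,dy\ge cr$ for $r\ge1$. These give the last two claims. ∎

Fix $R\ge2$ such that $\mathcal L>1$ for $r\ge R$, and put $\lambda_*=\min_{r\le R}\lambda(r,0)$. This is positive when $a\ne0$.

### A.3 One step of SGD

Let $0<r\le R$. Write $v=\alpha\hat w+\sqrt{1-\alpha^2}\,\hat v$ with a unit vector $\hat v\perp\hat w$, and put
$$y_1=\hat w\cdot x,\qquad y_2=\hat v\cdot x,\qquad Y=1+y_1^2+y_2^2,\qquad \chi=\|x\|^2-y_1^2-y_2^2 .$$
Then $\mathbb Ee^{Y/4}\le C$, and $\chi\sim\chi^2_{d-2}$ is independent of $(y_1,y_2)$. Define
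$$f=\tilde F/r,\qquad B=G+fy_1,\qquad D(r,\alpha)=\mathbb Ef^2 .$$
Assumption 4.2 gives $f^2+|B|\le CY$.

Call a step *good* if $\eta Y\le c_0$ and $\eta\chi\le2c_0$, and *bad* otherwise. Since $c_0/\eta\ge d$, a step is bad with probability at most $Ce^{-c/\eta}$.

**Lemma A.2.** *There are random variables $\zeta,\mu$ such that, on a good step from $w$ to $w'$,*
$$\log(q'/q)=-2\eta q\lambda+hD+\zeta,\tag{5}$$
$$\alpha'-\alpha=s\alpha^3-\tfrac12hD\alpha+\mu,\qquad s:=\eta qb(1-\alpha^2).\tag{6}$$
*They are defined on bad steps too, and satisfy*
$$|\zeta|+|\mu|\le C\eta Y,\qquad|\mathbb E\zeta|+|\mathbb E\mu|\le C\eta^2,\qquad\mathbb E\mu^2=\eta^2\big(D+O(|\alpha|+\eta)\big).$$

*Proof.* The update gives exactly
$$J:=\frac{q'}q=(1+\eta B)^2+\eta^2f^2(y_2^2+\chi),\qquad\alpha'=\frac{(1+\eta B)\alpha+\eta fy_2\sqrt{1-\alpha^2}}{\sqrt J}.$$
On a good step, $|J-1|\le C\eta Y\le\frac12$ if $c_0$ is small. Hence
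$$\log J=2\eta B+\eta^2f^2\chi+O(\eta^2Y^2),$$
$$\alpha'-\alpha=\eta fy_2\sqrt{1-\alpha^2}-\tfrac12\eta^2f^2\chi\alpha+O(\eta^2Y^2).$$
Extend these right-hand sides to bad steps by setting the remainders to zero there and replacing $\chi$ by $\bar\chi=\min(\chi,2c_0/\eta)$. Define $\zeta,\mu$ by subtracting the drifts in (5) and (6). The pointwise bound is then immediate.

By (4), $\mathbb EB=-q\lambda$ and $\mathbb E[fy_2]=qb\alpha^3\sqrt{1-\alpha^2}$. Also $\mathbb E\bar\chi=d+O(1)$. This bounds the means.

Finally, $\mu/\eta=fy_2+O(|\alpha|Y+\eta Y^2)$. At $\alpha=0$ the variables $y_1,y_2$ are independent, so $\mathbb E[f^2y_2^2]=D$. Both sides are Lipschitz in $\alpha$ near zero, because $(y_1,y_2)$ is a rotation of a fixed pair and $|\partial_{y_1}f|\le C(1+|y_1|)$. ∎

We will often use the following consequence of Doob's $L^2$ inequality.

**Small-noise bound.** Suppose that $r\le R$ and $\sum\eta_\tau^2\le\kappa^2\le1$ before a stopping time, with $\kappa$ deterministic. Then a bad step precedes that time with probability $O(\kappa^2)$, and the partial sums of $\zeta$ and $\mu$ up to it are uniformly $O_{\mathbb P}(\kappa)$.

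**Lemma A.3 (Initial collapse).** *Fix $q_1\in(0,1)$ and let $T_1$ be the first time at which $q\le q_1$. If $\eta_\tau\le\bar\eta=o(1/d)$, then w.h.p. $\eta[0,T_1)\le C$, and up to $T_1$ all steps are good, $r\le R$, and $\alpha_\tau=(1+o(1))\alpha_0$.*

*Proof.* Stop at $T_1$, at a bad step, or when $r>R$, $|\alpha|>2|\alpha_0|$ or $\eta[0,\tau)>C_1$, where $C_1$ is a large constant. Then $\sum\eta_\tau^2=o(1/d)$. Since $\sqrt d\,\alpha_0$ is asymptotically standard normal, the noise sums are $o_{\mathbb P}(|\alpha_0|)$. Equation (6) gives $\alpha_\tau=(1+o(1))\alpha_0$. As $\lambda(r,0)\ge c$ for $q_1\le q\le R^2$, equation (5) gives $\log q_\tau\le-c\,\eta[0,\tau)+o(1)$. Hence w.h.p. only $T_1$ can stop the process. ∎

Here and below, $q_1$ denotes this fixed threshold.

**Lemma A.4 (Barrier).** *Let $\Psi=q$, or $\Psi=\mathcal L+\phi(q)$ with $\phi$ a fixed smooth function. Let $\psi_1<\psi_2$. Suppose that $\{\Psi\le\psi_2\}\subset\{r\le R\}$ and that $\nabla\Psi\cdot\nabla\mathcal L>0$ on the band $\{\psi_1\le\Psi\le\psi_2\}$. If $\eta_\tau\le\bar\eta=o(1/d)$, then SGD started in $\{\Psi\le\psi_1\}$ reaches $\{\Psi>\psi_2\}$ within $n$ steps with probability at most $Cne^{-c/\bar\eta}$.*

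*Proof.* By compactness in $(r,\alpha)$, we have $\nabla\Psi\cdot\nabla\mathcal L\ge c$ on the band. The gradient of $\Psi$ lies in $\mathrm{span}(w,v)$, and its Hessian has bounded operator norm on bounded sets, uniformly in $d$. On a good step,
$$\|w'-w\|^2\le C\eta^2(Y^2+Y\chi)\le C\eta Y\le C.$$
So the increment of $\Psi$ agrees on good steps with a variable $A$ satisfying $|A|\le C\eta Y$ and $\mathbb EA\le-\eta\nabla\Psi\cdot\nabla\mathcal L+C\eta^2d$.

Take $\Theta=c'/\bar\eta$ with $c'$ small. Then $\mathbb Ee^{\Theta A}\le1$ on the band, and $\mathbb Ee^{\Theta A}\le2$ below it. Stop $e^{\Theta(\Psi-\psi_1)}$ when $\Psi>\psi_2$, and set it to zero at the first bad step. Its expectation at time $n$ is at most $1+2n$. Markov's inequality and a union bound over bad steps conclude. ∎

The critical values of $\mathcal L$ are those of its restriction to a plane containing $v$. By Sard's theorem and coercivity, they form a closed null set independent of $d$. Every interval thus contains a band of regular values, and Lemma A.4 gives:

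**Persistence.** If $\bar\eta d\to0$ and $\bar\eta\log n\to0$, then w.h.p. a run that reaches $\mathcal L\le-2\delta$ keeps $\mathcal L\le-\delta$ until time $n$.

### A.4 The norm under an arbitrary schedule

Now assume $a\ne0$. The function $D$ is continuous and positive on $[0,R]\times[-1,1]$, with $D(0,\alpha)=4a^2$. Put $k_+=\frac12\min D$ and $k_-=2\max D$. Define two sequences that depend only on the schedule:
$$H_0^\pm=1,\qquad H^\pm_{\tau+1}=e^{-k_\pm h_\tau}(H^\pm_\tau+\lambda_*\eta_\tau).$$
We require $2k_-c_0\le\lambda_*$. Since $h\le c_0\eta$, this gives $1\le H_\tau^\pm\le1+\tau$. The inequality $(H+\lambda_*\eta)^2\le(1+k_+h)H^2+(1+\frac1{k_+h})\lambda_*^2\eta^2$ gives
$$(H^+_{\tau+1})^2\le e^{-k_+h_\tau}(H^+_\tau)^2+C/d.\tag{7}$$

Call the step ending at time $\tau$ *faulty* if it is bad, or if $|\zeta[i,\tau)|>1+\frac12k_+h[i,\tau)$ for some $i<\tau$.

**Lemma A.5.** *Under any adaptive schedule, the probability of a faulty step before time $n$ and before leaving $\{r\le R\}$ is at most $Cne^{-cd}$. Suppose that $r_l\le R$ and step $l$ is not faulty for all $l<\tau$. Then*
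$$1/q_\tau\le CH_\tau^+.\tag{8}$$
*If also $\lambda_l\ge\lambda_*/2$ for all $l<\tau$, then for every $i\le\tau$,*
$$q_\tau\le e/H^-_\tau<R^2,\qquad\sum_{i\le l<\tau}\eta_lq_l^2\le Ce^{2k_-h[i,\tau)}.\tag{9}$$

*Proof.* For a small constant $\theta>0$, Lemma A.2 gives
$$\mathbb Ee^{\pm\theta d\zeta}\le1+C\theta h+C\theta^2dh\le e^{\theta dk_+h/2}.$$
Apply the maximal inequality for non-negative supermartingales from each starting time $i$, and take a union bound. This proves the first claim.

Define $X_l$ by $q_{l+1}^{-1}=e^{-X_l}(q_l^{-1}+2\eta_l\lambda_l)$. By (5), $X_l=h_lD_l+\zeta_l+O(h_l/d)$. Without faults, we therefore have $k_+h[i,\tau)-1\le X[i,\tau)\le k_-h[i,\tau)+1$. Unrolling the recursion,
$$q_\tau^{-1}=q_i^{-1}e^{-X[i,\tau)}+2\sum_{i\le l<\tau}\eta_l\lambda_le^{-X[l,\tau)}.$$
Taking $i=0$ gives (8) and the first part of (9). For general $i$ we get $q_l\le Ce^{k_-h[i,l)}/(1+\eta[i,l))$. Squaring and summing against $\eta_l$ gives the second part. ∎

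### A.5 Proof of the positive result

It suffices to prove (a) and (b) with $5\varepsilon$ in place of $\varepsilon$, for $0<\varepsilon<\frac13\min(1,\rho-1)$. Choose $q_*\in(0,1)$ such that, on the ball $\mathcal B=\{q\le q_*\}$,
$$b\ge(1-\varepsilon)b_0,\qquad|\lambda-2a^2(1-\rho\alpha^4)|\le2a^2\varepsilon.\tag{10}$$
All schedules below satisfy $\bar\eta d\to0$ and $\bar\eta\log n\to0$.

**Step 1: leaving $\mathcal B$ implies learning.** By (4) and (10), the origin is the only critical point in $\mathcal B$. Let $\phi$ be a smooth non-negative cutoff, equal to $0$ for $q\le q_*/2$ and to $1$ for $q\ge q_*$. For small $\delta>0$, the function $\Psi=\mathcal L+4\delta\phi(q)$ satisfies $\nabla\Psi\cdot\nabla\mathcal L\ge\frac12\|\nabla\mathcal L\|^2$ everywhere. Its values at critical points of $\mathcal L$ form a closed null set, so Lemma A.4 applies to some band inside $(\delta,2\delta)$.

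Choose $q_1<q_*/2$ such that $\Psi\le\delta$ for $q\le q_1$. Then w.h.p. $\Psi\le2\delta$ from time $T_1$ to time $n$. An exit from $\mathcal B$ in that period therefore has $\mathcal L\le-2\delta$. By persistence, it remains only to produce such an exit.

**Step 2: a cold phase rebounds.** Let $1/d\le z\to0$, and set
$$L=\frac{1+3\varepsilon}{\rho z^2},\qquad\eta_{\rm cold}=d^{-12}e^{-L},\qquad n_{\rm cold}=\lceil d^{17}e^{2L}\rceil .$$
We claim that, uniformly over starting points with $|\alpha|\ge z$ and $d^{-2}\le q\le q_*$, SGD with step $\eta_{\rm cold}$ leaves $\mathcal B$ within $n_{\rm cold}$ steps w.h.p.

Restart the clock, and take $\alpha_0>0$ by symmetry. Here $\sum\eta^2=O(d^{-7})$. By the small-noise bound, w.h.p. all steps until the exit are good and
$$\log\frac{q_\tau}{q_0}=-2\sum_{l<\tau}\eta q_l\lambda_l+o(1),\qquad\alpha_\tau=\bar\alpha_\tau+O(d^{-2}),\qquad\bar\alpha_\tau:=\alpha_0+\sum_{l<\tau}s_l\alpha_l^3 .$$
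By induction, $\bar\alpha$ is non-decreasing and $\alpha_\tau=(1+o(1))\bar\alpha_\tau$.

Define $\alpha_*<1$ by $\rho\alpha_*^4=1+3\varepsilon$. The relative increments of $\bar\alpha$ are $o(1)$. By (10), the intrinsic time spent with $\bar\alpha\le\alpha_*$ is therefore at most
$$\frac{1+o(1)}{(1-\varepsilon)b_0}\int_z^{\alpha_*}\frac{du}{u^3(1-u^2)}=\frac{1+o(1)}{4a^2\rho(1-\varepsilon)z^2}.$$
In this period $\log q$ falls at rate at most $4a^2(1+\varepsilon)$ in intrinsic time. Since $(1+\varepsilon)/(1-\varepsilon)<1+3\varepsilon$, the total fall is at most $L-1$. Afterwards $\lambda\le-2a^2\varepsilon$, so $\log q$ rises at a rate bounded below.

Thus, until the exit, $q\ge d^{-2}e^{-L}$ and $\Sigma\le C(L+\log d)=O(d^2)$. Staying in $\mathcal B$ for $n_{\rm cold}$ steps would give $\Sigma\ge n_{\rm cold}\eta_{\rm cold}d^{-2}e^{-L}\ge d^3$. This contradiction proves the claim.

**Step 3: a hot phase draws a lucky direction.** Let $z\asymp d^{-1/4}$, $\theta=1+\varepsilon$ and $\eta_{\rm hot}=d^{-2}$, so that $h=d^{-3}$. We claim that, from any non-zero point of $\mathcal B$,
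$$\mathbb P\big(|\alpha|\ge z\text{ or }q>q_*\text{ within }d^4\text{ hot steps}\big)\ge\tfrac13e^{-\theta dz^2/2}.\tag{11}$$
We may assume $|\alpha|<z$. Let $\Delta$ be the right-hand side of (6), and put $u=\theta d(\alpha\Delta+\Delta^2/2)$. Since $s\ge0$ in $\mathcal B$, Lemma A.2 gives
$$\mathbb Eu\ge\tfrac12\theta hD\,(1-o(1)-d\alpha^2),\qquad\mathbb Eu^2\ge(1-o(1))\theta^2hD\,d\alpha^2-o(h),\qquad\mathbb E|u|^3=o(h).$$
Let $E$ be the event that the step is good and $Y\le d$. Its complement has probability at most $e^{-cd}$. Using $e^u\ge1+u+u^2/2+u^3/6$, Cauchy–Schwarz on $E^c$, and $\theta>1$, we obtain $\mathbb E[e^u\mathbf 1_E]\ge1+ch$.

Stop $(1+ch)^{-\tau}e^{\theta d\alpha_\tau^2/2}$ at the event in (11), and set it to zero when $E$ first fails. This is a submartingale starting at a value at least one. On $E$ we have $|\Delta|\le C/d$, so the exponential factor never exceeds $2e^{\theta dz^2/2}$. If $p$ is the probability in (11), then
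$$1\le2e^{\theta dz^2/2}\big(p+(1+ch)^{-d^4}\big).$$
Since $(1+ch)^{-d^4}\le e^{-c'd}$, this proves (11).

**Step 4: the schedules.** For (a) and (b), put $M=\sqrt{d/\rho}$ and $z^2=2/\sqrt{\rho d}$. Then $dz^2/2=M$ and $2L=(1+3\varepsilon)M$. Let $\pi=d^{-5}e^{-(1+\varepsilon)M}$.

*(a)* Repeat cycles of $d^4+K$ hot steps followed by $n_{\rm cold}$ cold steps. In each cycle, $K$ is drawn independently and uniformly from $\{0,\dots,d^4\}$. By Lemma A.3, $T_1$ falls in the first hot phase w.h.p. Say that the run *ends* at the first faulty step or the first exit from $\mathcal B$ after $T_1$.

Consider a later cycle. After its first $d^4$ steps, and for the rest of its hot phase,
$$H^+\le e^{-k_+d}(1+n)+Cd\le C'd.$$
By (8), $q\ge d^{-2}$ at these times unless the run has ended. Now apply (11). Given that the hitting time there is at most $d^4$, the independent variable $K$ equals it with probability $1/(d^4+1)$, and Step 2 then applies. So each cycle ends the run with conditional probability at least $\pi$.

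Hence $\lceil d/\pi\rceil$ cycles end the run w.h.p., using $\exp((2+4\varepsilon+o(1))M)$ samples. By Lemma A.5, the ending is w.h.p. an exit. By averaging, some deterministic choice of the variables $K$ does at least as well. The law of $(q_\tau,\alpha_\tau)$ does not depend on $v$, so neither does this choice.

*(b)* Take $d^4$ hot steps, stay hot until $|\alpha|\ge z$, and then switch to cold steps. Again $q\ge d^{-2}$ during the hot phase. Apply (11) to $\lceil d/\pi\rceil$ consecutive windows, and then apply Step 2. The exit occurs w.h.p. within $\exp((1+3\varepsilon+o(1))M)$ steps.

*(c)* Take $z^{-2}=\sqrt{d\log n}$ and use $\eta_{\rm cold}$ throughout. Then $1/d\le z=o(d^{-1/2})$ and $L=o(\log n)$. By Lemma A.3, after $O(1/\eta_{\rm cold})=o(n)$ steps we have $q_1/2\le q\le q_1$ and $|\alpha|\ge z$ w.h.p. Step 2 gives the exit within $n_{\rm cold}=o(n)$ further steps. ∎

### A.6 Proof of the negative result

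Take $\iota=d^{-1/5}$ in cases (a) and (b), and $\iota=(\log(nd)/d)^{1/4}$ in case (c).

**Step 1: separating noise from signal.** Set
$$\tilde s=s\,\mathbf 1\{\eta d<\iota q\},\qquad\gamma=\tfrac12hD-(s-\tilde s)\alpha^2 .$$
If $|\alpha|\le\iota$, then $\gamma=(\frac12+O(\iota))hD$. Define $N_0=\alpha_0$ and $N_{\tau+1}=(1-\gamma_\tau)N_\tau+\mu_\tau$. By (6), the difference $U=\alpha-N$ satisfies, on good steps,
$$U_0=0,\qquad U_{\tau+1}=(1-\gamma_\tau)U_\tau+\tilde s_\tau\alpha_\tau^3.\tag{12}$$

Let $T$ be the first time at which $|\alpha|>\iota$, $|N|>\iota$, or a faulty step has just been taken. Before $T$ we have $\lambda\ge\lambda_*/2$, and so $r<R$ by induction from (9). By Lemma A.5, w.h.p. no fault occurs up to $n\wedge T$. We must show that $T>n$ w.h.p.

**Step 2: the noise has Gaussian tails.** Fix $\theta\in(0,1)$. Let $Q(z)=z^2/2$ for $|z|\le\iota$, and $Q(z)=\iota|z|-\iota^2/2$ otherwise. Put $V_\tau=e^{\theta dQ(N_\tau)}$.

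For $\tau<T$, write $\Delta=N_{\tau+1}-N_\tau$ and $u=\log(V_{\tau+1}/V_\tau)$. Lemma A.2 gives $|\Delta|\le C\eta Y$ and $\mathbb E_\tau\Delta^2=(1+o(1))\eta^2D$. The definition of $Q$ gives
$$|u|\le d\iota|\Delta|\le C\iota Y,\qquad|u-\theta dN\Delta|\le\theta d\Delta^2/2 .$$
Consequently
$$\mathbb E_\tau u\le-(\tfrac12-o(1))\theta hD\,dN^2+Ch,\qquad\mathbb E_\tau[u^2e^{|u|}]\le(1+o(1))\theta^2hD\,dN^2+Ch.$$
Since $e^u\le1+u+\frac12u^2e^{|u|}$ and $\theta<1$, it follows that
$$\mathbb E_\tau V_{\tau+1}\le V_\tau\big(1+h_\tau(C-c\,dN_\tau^2)\big)\le(1-h_\tau)V_\tau+C'h_\tau .$$
Also $\mathbb EV_0\le(1-\theta)^{-1/2}$, because the even moments of $\sqrt d\,\alpha_0$ are at most the Gaussian ones. For any adaptive schedule and $z\le\iota$, optional stopping gives
$$\mathbb P\Big(\max_{\tau\le n\wedge T}|N_\tau|\ge z\Big)\le Cn\,e^{-\theta dz^2/2}.\tag{13}$$
For a prescribed schedule, induction gives $\mathbb E[V_\tau\mathbf 1_{\tau\le T}]\le C$. Hence, for deterministic $i\le i'$,
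$$\mathbb E\big[|N_i|^3\mathbf 1_{i<T}\big]\le Cd^{-3/2},\qquad\mathbb P\Big(\max_{i\le\tau\le i'\wedge T}|N_\tau|\ge z\Big)\le C\big(1+h[i,i')\big)e^{-\theta dz^2/2}.\tag{14}$$

**Step 3: escape requires a large fluctuation.** Consider cases (a) and (b), and put $M=\sqrt{d/\rho}$. After renaming $\varepsilon$, we may assume $\log n\le(2-5\varepsilon)M$ in (a) and $\log n\le(1-2\varepsilon)M$ in (b), with $\varepsilon$ small.

Let $W=\log\log d$. Cut $[0,n]$ into blocks $I_j=[t_{j-1},t_j]$ of heat between $W$ and $W+1$, except that the last may have less. Ignoring blocks that do not exist, define
$$L_j=\max\Big(\varepsilon M,\ \max_{\tau\in I_{j-1}\cup I_j\cup I_{j+1}}\log H_\tau^+\Big),\qquad z_j^2=\frac{1-\varepsilon}{\rho L_j}.$$
By (7), $L_j\le M$, so $z_j\asymp d^{-1/4}$.

*Claim. Suppose that no fault occurs up to $n\wedge T$, and that $|N_\tau|<z_j$ for all $j$ and all $\tau\in I_j$ with $\tau\le T$. Then $T>n$.*

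We first bound the signal available in two adjacent blocks. Before $T$, Lemma A.1 gives $|b|\le(\rho+o(1))\lambda+Cq$. Let $i\le\tau\le T$ both lie in $I_j\cup I_{j+1}$. By (5) and (8),
$$2\sum_{i\le l<\tau}\eta_lq_l\lambda_l\le\log H_\tau^++CW.$$
By (9), $\sum_{i\le l<\tau}\eta_lq_l^2\le Ce^{CW}=o(M)$. Therefore
$$2\sum_{i\le l<\tau}|s_l|\le(1+o(1))\rho\min(L_j,L_{j+1})=\frac{1-\varepsilon+o(1)}{z^2},\qquad z:=\max(z_j,z_{j+1}).\tag{15}$$

Call a time $i\le T$ *calm* if $|U_i|\le d^{-1/4}W^{-1/2}$. Time $0$ is calm. Suppose that $i\in I_j$ is calm, and put $g_\tau=z+|U_\tau|$ for $i\le\tau\le t_{j+1}\wedge T$. Then $|\alpha_\tau|\le g_\tau$, and (12) gives $g_{\tau+1}\le g_\tau+|s_\tau|g_\tau^3$. Hence
$$g_{\tau+1}^{-2}\ge g_\tau^{-2}-2|s_\tau|.$$
Since $g_i=(1+o(1))z$, the bound (15) yields $g_\tau^2\le2z^2/\varepsilon=o(\iota^2)$. So $T>t_{j+1}$.

Summing (12) in absolute value now gives
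$$\sum_{i\le\tau<t_{j+1}}\gamma_\tau|U_\tau|\le|U_i|+\sum_{i\le\tau<t_{j+1}}|s_\tau|g_\tau^3\le Cd^{-1/4}.$$
Unless $I_{j+1}$ is the last block, $\gamma[t_j,t_{j+1})\ge cW$. That block then contains a time with $|U|\le Cd^{-1/4}/W$, which is calm. Induction on $j$ proves the claim.

**Step 4: adaptive schedules.** Take $\theta=1-\varepsilon$, so that
$$\theta dz_j^2/2=(1-\varepsilon)^2M^2/(2L_j).$$
In case (b), (7) gives $L_j\le M/2$ for every $j$. By (13), the condition on $N$ in the claim fails with probability at most $Cne^{-(1-\varepsilon)^2M}\le Ce^{-\varepsilon^2M}$. This proves (b).

**Step 5: prescribed schedules.** Now the blocks and the $L_j$ are deterministic. By (7), $(H^+)^2$ grows by at most $C$ per step, and across a full block
$$(H^+_{t_j})^2\le\tfrac12(H^+_{t_{j-1}})^2+C(t_j-t_{j-1}).$$
Hence $\sum_j\max_{I_j}(H^+)^2\le Cn$, and so $\sum_je^{2L_j}\le Cne^{2\varepsilon M}$. By (14) and the arithmetic–geometric mean inequality, the condition on $N$ fails with probability at most
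$$CW\sum_j\exp\Big(-\frac{(1-\varepsilon)^2M^2}{2L_j}\Big)\le CWe^{-2(1-\varepsilon)M}\sum_je^{2L_j}\le CWe^{-\varepsilon M}.$$
This proves (a).

**Step 6: non-increasing schedules.** By (9), for $\tau<T$ we have
$$|\tilde s_\tau|\le\bar s_\tau:=C\,\frac{\eta_\tau}{H^-_\tau}\,\mathbf 1\{d\eta_\tau H_\tau^-\le e\iota\},$$
and $\bar s$ is deterministic. Whenever $\bar s_\tau>0$,
$$\log(H^-_{\tau+1}/H^-_\tau)=\log(1+\lambda_*\eta_\tau/H_\tau^-)-k_-h_\tau\ge c\,\bar s_\tau .$$

The update of $H^-$ is an increasing affine contraction with fixed point $\lambda_*\eta/(e^{k_-d\eta^2}-1)$. This fixed point rises as $\eta$ falls. So once $H^-$ has increased, it never decreases again. Telescoping gives $\bar s[0,n)\le C\log(1+n)=o(d)$.

By (14) and Markov's inequality, $\sum_{l<n\wedge T}\bar s_l|N_l|^3=o_{\mathbb P}(d^{-1/2})$. In the absence of faults, (12) gives
$$|U_\tau|\le4\sum_{l<\tau}\bar s_l\big(|N_l|^3+|U_l|^3\big).$$
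By induction, w.h.p. $|U_\tau|\le d^{-1/2}$ for all $\tau\le n\wedge T$. By (13), w.h.p. $|N_\tau|\le\iota/2$ on the same range. Hence $T>n$ w.h.p., which proves (c). ∎

### A.7 Other activations

**Proof of Proposition 4.6.** If $\rho<1$, then $\lambda>0$ on $\{q\le2q_1\}$ for every small $q_1$. By Lemma A.3, $|v\cdot w_\tau|=o_{\mathbb P}(1)$ uniformly up to $T_1$. Apply Lemma A.4 with $\Psi=q$, for which $\nabla\Psi\cdot\nabla\mathcal L=2q^2\lambda$. W.h.p., $q\le2q_1$ from time $T_1$ to time $n$. Since $q_1$ is arbitrarily small, the claim follows. ∎

**Proof of Proposition 4.7.** When $a=0$, we have $\lambda(r,0)\asymp q^2$, and also $|f|\le CqY^{3/2}$ and $|B|\le CqY^2$. In the proof of Lemma A.2, a good step then has $|J-1|\le C\eta qY^2$ and remainders $O(\eta^2q^2Y^4)$. Consequently
$$D\le Cq^2,\qquad|\mathbb E\zeta|+|\mathbb E\mu|+\mathbb E\zeta^2+\mathbb E\mu^2\le C\eta^2q^2.\tag{16}$$

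Choose $q_*$ so small that, for $q\le2q_*$, we have $b\asymp1$, and moreover $\lambda\le-c$ and $\mathcal L\le-cq^2$ whenever $|\alpha|\ge1/3$. Let $q_1$ be a small multiple of $q_*$. By Lemma A.3, after $O(1/\eta)=o(n)$ steps we have w.h.p. $q_1/2\le q\le q_1$ and, up to sign, $(\omega d)^{-1/2}\le\alpha=o(1)$.

Restart the clock. Stop when $q>q_*$, when $d\sum\eta^2q_l^2>\omega^{-2}$, at a bad step, or at time $n/2$. A bad step occurs with probability at most $Cne^{-c/\eta}=o(1)$. By (16) and Doob's inequality, the noise sums are $O_{\mathbb P}(\omega^{-1}d^{-1/2})=o_{\mathbb P}(\alpha_0)$, and $\sum hD=o(1)$. With $\bar\alpha$ as in Step 2 of Appendix A.5, induction shows that w.h.p. $\bar\alpha$ is non-decreasing and
$$\alpha_\tau=(1+o(1))\bar\alpha_\tau,\qquad\log(q_\tau/q_0)=-2\sum_{l<\tau}\eta q_l\lambda_l+o(1).$$

While $\bar\alpha\le1/2$, we have $\Sigma\le C\alpha_0^{-2}\le C\omega d$ and $\sum\eta q_l\alpha_l^4\le C$. By Lemma A.1,
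$$q_\tau\asymp\tilde q_\tau:=q_0\exp\Big(-2\sum_{l<\tau}\eta q_l\lambda(r_l,0)\Big),$$
with constants independent of $q_1$. The increments of $\tilde q^{-2}$ are of order $\eta q$, so $q_\tau\asymp(q_1^{-2}+\Sigma_\tau)^{-1/2}$. In particular $q<q_*$ throughout this stage.

Once $\bar\alpha>1/2$, $\log q$ rises at rate at least $c$ in intrinsic time, up to an additive $o(1)$. This second stage adds $O(\log d)$ to $\Sigma$ and $O(1)$ to $\sum\eta q_l^2$. Over both stages,
$$\Sigma\le C\omega d,\qquad q\ge c(\omega d)^{-1/2},\qquad\sum\eta q_l^2\le C\sqrt{\omega d}.$$
Thus $d\sum\eta^2q_l^2=O(\omega^{-5/2})$, and the number of steps is at most $C(\omega d)^{3/2}/\eta=C\omega^{9/2}d^3=o(n)$.

The process therefore stops because $q>q_*$. At that time $q\le2q_*$ and $|\alpha|\ge1/3$, so $\mathcal L\le-cq_*^2$. Persistence completes the proof. ∎
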